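\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\vx}{\bs{x}}
\newcommand{\vy}{\bs{y}}
\newcommand{\vz}{\bs{z}}
\newcommand{\vu}{\bs{u}}
\newcommand{\vv}{\bs{v}}
\newcommand{\vd}{\bs{d}}
\newcommand{\vf}{\bs{f}}
\newcommand{\vxi}{\bs{\xi}}
\newcommand{\vphi}{\bs{\phi}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Scaling Limit of Online Sparse PCA:\\ A Short Proof That Covers Soft Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

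\begin{abstract}
We give a short proof of the scaling limit stated by Wang and Lu for Oja's method with an element-wise nonlinearity: as the dimension grows, the joint empirical measure of the estimate and the signal converges to the unique solution of a nonlinear PDE. One Taylor expansion shows that the algorithm solves the PDE approximately. The Arzel\`a--Ascoli theorem, applied to a single sample path, produces an exact solution, and one explicit test function shows that there is no other. The argument needs no exchangeability, no tightness criterion for processes, and no moments of the iterates beyond the second. The nonlinearity may have jumps, so iterative soft thresholding is included. We also make explicit the growth and normalization conditions that the original statement leaves unstated, and show that it is false if any of them is dropped.
\end{abstract}

\section{Introduction}

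Suppose that an unknown vector $\vxi\in\R^p$ is observed through a stream of samples from the spiked covariance model \cite{Johnstone},
\begin{equation}\label{eq:model}
\vy_k=\sqrt{\omega/p}\;c_k\,\vxi+\bs{a}_k,\qquad k=1,2,\ldots,
\end{equation}
with signal-to-noise ratio $\omega>0$ and independent $c_k\sim\mathcal N(0,1)$ and $\bs{a}_k\sim\mathcal N(0,\bs{I}_p)$. Oja's method \cite{Oja} estimates $\vxi$ in one pass over the stream. When $\vxi$ is sparse, it is natural to shrink the entries of the estimate $\vx_k$ after every update. The quality of the estimate is then recorded by the empirical measure
\begin{equation}\label{eq:emp}
\mu^p_t=\frac1p\sum_{i=1}^p\delta_{(x^i_{\lfloor pt\rfloor},\,\xi^i)},\qquad t\ge0 .
\end{equation}
The main theorem of Wang and Lu \cite[Theorem~1]{WL} asserts that $\mu^p_t$ converges, as $p\to\infty$, to the unique solution of a nonlinear Fokker--Planck equation. That paper does not contain the proof.

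The closest earlier work is by Wang, Mattingly and Lu \cite{WML}. They prove a general weak-convergence theorem for exchangeable Markov chains, and verify its hypotheses for online regression with a Lipschitz nonlinearity and bounded initial fourth moments. They state the PCA result but defer its verification. They also note that the sign function, which is the main example of \cite{WL}, is beyond their technique. Demir and Do\u{g}an \cite{DD} use exchangeability for a variant of Oja's method without shrinkage, and Dey \cite{Dey} studies the scalar overlap of Oja's method itself on a longer time scale. Discontinuous drifts are treated in \cite{LRS} for McKean--Vlasov equations whose diffusion coefficient does not depend on the law, as it does here. We know of no earlier proof of the theorem that allows jumps.

In this paper, we prove the theorem directly from textbook facts. The outline (approximate equation, compactness, uniqueness) is the classical one for mean-field limits \cite{Sznitman}. Three observations make it short.
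\begin{enumerate}
\item We follow the iterate just \emph{before} the nonlinearity is applied. The nonlinearity then enters the expansion exactly as it enters the PDE, and is never differentiated or averaged. All errors are controlled by the Euclidean norm, which the algorithm keeps fixed. Thus there are no higher moments to propagate and no correlations between coordinates to estimate.
\item Countably many test functions suffice, so after the expansion we can fix one outcome. The rest is deterministic, and existence for the PDE comes with the limit.
\item The diffusion coefficient depends only on time, so a change of clock makes it equal to one. Uniqueness then follows from an explicit Gaussian test function, with no stochastic differential equation or adjoint PDE to solve.
\end{enumerate}
Several devices are borrowed. The change of clock, and the smoothed absolute value that we use at the jumps, are standard in diffusion theory; the latter comes from Tanaka's formula \cite{RY}. Uniqueness by duality in a weighted total variation norm appears in \cite{MRS}. Moving a heat kernel along the flow of a smoothed drift comes from the parametrix method of \cite{DM,MPZ}.

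Section~\ref{sec:alg} describes the algorithm and the assumptions. Section~\ref{sec:limit} states and proves the theorem. Section~\ref{sec:ex}, which the proof does not use, shows why the assumptions are needed.

\section{The Online Algorithm and Its Assumptions}\label{sec:alg}

The entries of $\vxi$ are i.i.d.\ with a law of unit second moment; the sparse priors of \cite{WL} are of this kind. The pair $(\vx_0,\vxi)$ is independent of all the $c_k$ and $\bs{a}_k$. For vectors in $\R^p$ we use the normalized inner product and norm
\[
(\vu,\vv)=\vu^T\vv/p,\qquad |\vu|=(\vu,\vu)^{1/2},
\]
and functions act on vectors entry by entry. Given a step size $\tau>0$ and a function $\phi:\R\to\R$, the algorithm is
\begin{equation}\label{eq:alg}
\widetilde\vx_k=\vx_{k-1}+\frac\tau p\,\vy_k\vy_k^T\vx_{k-1},\qquad
\vx_k=\frac{\eta(\widetilde\vx_k)}{|\eta(\widetilde\vx_k)|},\qquad
\eta(x)=x-\frac{\phi(x)}p .
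\end{equation}

As in \cite{WL}, we suppose throughout that $\mu_0^p$ converges weakly, in probability, to a deterministic probability measure $\mu_0$. We write $\ip{f,\mu}$ for the integral of $f(x,\xi)$ against $\mu$. In \cite{WL}, $\phi$ is called piecewise smooth, and neither its growth nor the size of $\vx_0$ is specified. We use the following conditions.
\begin{itemize}
\item[(A1)] $\phi$ has at most countably many discontinuities, and $|\phi(x)-\phi(y)|\le L(1+|x-y|)$ for some $L$ and all $x,y$.
\item[(A2)] $|\vx_0|\to1$ in probability.
\item[(A3)] Either $\phi(x)=o(|x|)$ as $|x|\to\infty$, or $\ip{x^2,\mu_0}=1$.
\end{itemize}
For a piecewise smooth $\phi$, (A1) restricts only the behavior at infinity. Conditions (A2) and (A3) say that the initial estimate is normalized like the later ones. The law of large numbers gives $|\vxi|\to1$ and $\ip{\xi^2,\mu_0}=1$, and Fatou's lemma gives $\ip{x^2,\mu_0}\le1$.

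\begin{example}
Condition (A1) holds for every bounded piecewise smooth $\phi$, and whenever $\R$ splits into finitely many intervals on each of which $\phi$ is Lipschitz. This covers every choice mentioned in \cite{WL}: Oja's method ($\phi=0$), soft thresholding ($\phi=\beta\sgn$), and the elastic net ($\phi(x)=\beta_1x+\beta_2\sgn x$). For the first two, (A3) is automatic. If $\vx_0$ has i.i.d.\ entries of unit second moment, as in the experiments of \cite{WL}, then (A2) and (A3) hold for every $\phi$.
\end{example}

\section{Dynamics in High Dimensions: Statement and Proof}\label{sec:limit}

Primes denote derivatives in $x$, and $w=(1+x^2+\xi^2)^{1/2}$. For a probability measure $\nu$ on $\R^2$, put $Q=Q(\nu)=\ip{x\xi,\nu}$ and $R=R(\nu)=\ip{x\phi(x),\nu}$, and define
\begin{equation}\label{eq:gen}
\begin{gathered}
\cL_\nu f=\Gamma f'+\tfrac12\sigma^2f'',\qquad \sigma^2=\sigma^2(Q)=\tau^2(1+\omega Q^2),\\
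\Gamma=\Gamma(x,\xi,Q,R)=\tau\omega Q\xi-\phi(x)-x\big[\tau\omega Q^2-R+\tfrac12\sigma^2\big].
\end{gathered}
\end{equation}
The PDE of \cite{WL}, in weak form, is
\begin{equation}\label{eq:pde}
\ip{f,\mu_t}=\ip{f,\mu_0}+\int_0^t\ip{\cL_{\mu_s}f,\mu_s}\,ds .
\end{equation}
By a \emph{solution} on $[0,T]$ we mean a measurable family of probability measures $\mu_t$ such that $Q_t=Q(\mu_t)$ and $R_t=R(\mu_t)$ exist for almost every $t$, the function $Q_t^2+|R_t|$ is integrable, and \eqref{eq:pde} holds for all $t\le T$ and $f\in C_c^\infty(\R^2)$.

Fix a sequence $f_j\in C_c^\infty(\R^2)$ such that each $f\in C_c^\infty(\R^2)$ is a $C^2$-limit of members supported in a common ball. Weak convergence of probability measures is metrized by
\[
\dist(\mu,\nu)=\sum_j2^{-j}\min\{1,|\ip{f_j,\mu-\nu}|\}.
\]

\subsection{The Convergence Theorem}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). For every $T<\infty$, equation \eqref{eq:pde} has exactly one solution $\mu_t$ on $[0,T]$. It is weakly continuous, it satisfies \eqref{eq:pde} for every $C^2$ function $f$ with
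\begin{equation}\label{eq:growth}
|f|+w|f'|+|f''|\le C_f\,w^2,
\end{equation}
and $\sup_{t\le T}\dist(\mu^p_t,\mu_t)\to0$ in probability. In particular, $(\mu_t^p)_{t\ge0}$ converges weakly to $(\mu_t)_{t\ge0}$ in the Skorokhod space of measure-valued paths.
\end{theorem}

\begin{remark}
The hypothesis $Q_0\ne0$ of \cite{WL} is not needed. The class \eqref{eq:growth} contains the test functions of \cite{WL}, where we read ``bounded and $C^3$'' as including the derivatives, so that the integrals exist. Conversely, each $f\in C_c^\infty$ is such a positive test function minus a constant. Our uniqueness statement therefore contains theirs.
\end{remark}

From now on $T$ is fixed. Constants $C$ never depend on $p$.

\subsection{The Algorithm as an Approximate Solution}

Let $\nu^p_t$ be the joint empirical measure of $\widetilde\vx_{\lfloor pt\rfloor+2}$ and $\vxi$. (The shift skips $\vx_0$, whose norm need not be exactly one.) Define
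\[
\delta_p=\max_{0\le k\le pT}|\widetilde\vx_{k+2}-\vx_k|,\qquad
\cE_p(f)=\sup_{t\le T}\Big|\ip{f,\nu_t^p-\nu^p_0}-\int_0^t\ip{\cL_{\nu^p_s}f,\nu^p_s}\,ds\Big| .
\]

\begin{proposition}\label{prop:approx}
In probability, $\delta_p\to0$, and $\cE_p(f)\to0$ for every smooth $f$ with bounded second and third derivatives.
\end{proposition}

\begin{IEEEproof}
We may condition on $(\vx_0,\vxi)$ and assume that $|\vx_0|,|\vxi|\in[\frac34,2]$, an event whose probability tends to one. Fix $k\ge1$, condition also on the first $k$ samples, and write
\[
\vx=\vx_k,\quad \vy=\vy_{k+1},\quad q=(\vx,\vxi),\quad \vv=\tfrac\tau p(\vy^T\vx)\vy,\quad
\vphi=\phi(\vx+\vv),\quad r=(\vx+\vv,\vphi).
\]
Thus $|\vx|=1$ and $\vx+\vv=\widetilde\vx_{k+1}$. In this proof, $O(a)$ is a random variable whose conditional $L^\alpha$ norm is at most $C_\alpha a$ for every $\alpha<\infty$, with $C_\alpha$ deterministic and independent of $k$ and of the coordinate $i$. Such bounds can be multiplied and averaged, by the inequalities of H\"older and Minkowski.

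\emph{Step 1: The noise.} The vector $\vy$ is centered Gaussian, and its covariance $\bs{\Sigma}=\bs{I}_p+\omega\vxi\vxi^T/p$ has bounded norm. Hence, for any fixed $\vu$ with $|\vu|\le C$,
\begin{equation}\label{eq:size}
v^i=O(p^{-1/2}),\qquad|\vv|=O(p^{-1/2}),\qquad(\vu,\vv)=\tau p^{-2}(\vy^T\vx)(\vy^T\vu)=O(p^{-1}).
\end{equation}
Moreover, by Wick's formula,
\begin{equation}\label{eq:mom}
\EE\vv=\frac\tau p(\vx+\omega q\vxi),\qquad
\EE(v^i)^2=\frac{\tau^2}{p^2}\big[\vx^T\bs{\Sigma}\vx\;\Sigma_{ii}+2(\bs{\Sigma}\vx)_i^2\big]
=\frac{\sigma^2(q)}p+O\Big(\frac{w(x^i,\xi^i)^2}{p^2}\Big).
\end{equation}

\emph{Step 2: The normalization.} Let $\vz=\vx+\vv-\vphi/p$, so that $\vx_{k+1}=\vz/|\vz|$. By (A1), $|\vphi|\le C(1+|\vx+\vv|)$, so $|\vphi|$ and $r$ are $O(1)$. Since $(\vx,\vv)\ge0$, we have $|\vx+\vv|\ge1$, and hence $|\vz|\ge\frac12$ surely for large $p$. Also
\[
|\vz|^2=1+2\epsilon+|\vphi|^2/p^2,\qquad\text{where }\epsilon=(\vx,\vv)+\tfrac12|\vv|^2-r/p=O(p^{-1}).
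\]
Therefore $1/|\vz|=1-\epsilon+O(p^{-2})$, and
\begin{equation}\label{eq:step}
\vx_{k+1}=\vx+\vv+\vd,\qquad|\vd+\vphi/p+\epsilon\vx|=O(p^{-3/2}),\qquad|\vd|=O(p^{-1}).
\end{equation}
A union bound with fourth moments shows that the maximum of $|\vv|+|\vd|$ over $1\le k\le pT+1$ tends to zero in probability. For $k=0$, the bounds on $\vv$ and $\vphi$ still give $|\vz-\vx_0|\to0$, and then $|\vx_1-\vz|=\big|1-|\vz|\big|\to0$ by (A2). Hence $\delta_p\to0$.

\emph{Step 3: The expansion.} Put $\vf'=f'(\vx,\vxi)$ and $\vf''=f''(\vx,\vxi)$, and note that $|\vf'|\le C$. Taylor's formula gives
\[
|f(x+v+d,\xi)-f(x,\xi)-f'(x,\xi)(v+d)-\tfrac12f''(x,\xi)v^2|\le C(|v|^3+|vd|+d^2).
\]
Averaged over the coordinates, the right side is $O(p^{-3/2})$. By \eqref{eq:step},
\[
\ip{f,\mu^p_{(k+1)/p}-\mu^p_{k/p}}=N_k+\frac{r(\vf',\vx)-(\vf',\vphi)}p+O(p^{-3/2}),
\]
where $N_k$ collects the terms that do not involve $\phi$:
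\[
N_k=(\vf',\vv)+\tfrac12(\vf'',\vv^2)-(\vf',\vx)\big[(\vx,\vv)+\tfrac12|\vv|^2\big]=O(p^{-1}).
\]
We take the conditional expectation of $N_k$ alone. By \eqref{eq:mom}, the quantity $p\,\EE N_k+r(\vf',\vx)-(\vf',\vphi)$ equals
\[
\tau\omega q(\vf',\vxi)-(\vf',\vphi)-(\vf',\vx)\big[\tau\omega q^2-r+\tfrac12\sigma^2(q)\big]+\tfrac12\sigma^2(q)(\vf'',\bs{1})+O(p^{-1}).
\]
Now replace $\vx$ by $\vx+\vv$, also inside $q$, $\vf'$ and $\vf''$, and leave $\vphi$ and $r$ as they are. This costs $O(p^{-1/2})$, since $f'$ and $f''$ are Lipschitz. The main terms become exactly $\ip{\cL_\nu f,\nu}$ with $\nu=\nu^p_{(k-1)/p}$. Thus
\[
\ip{f,\mu^p_{(k+1)/p}-\mu^p_{k/p}}=\int_{(k-1)/p}^{k/p}\ip{\cL_{\nu_s^p}f,\nu^p_s}\,ds+(N_k-\EE N_k)+O(p^{-3/2}).
\]
Sum over $1\le k\le pt$. The martingale differences $N_k-\EE N_k$ have variance at most $Cp^{-2}$, so by Doob's inequality the maximum of their partial sums has $L^2$ norm at most $Cp^{-1/2}$. So does the sum of the absolute values of the remainders. Passing from $\mu^p$ to $\nu^p$ at the two endpoints, and extending the integral to $t$, costs at most $C(\max_k|\vv|+1/p)$ on the event $\max_k|\vv|\le1$. Hence $\cE_p(f)\to0$.
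\end{IEEEproof}

\subsection{Passing to the Limit along One Sample Path}

Let $\mathcal F$ be the countable family consisting of the $f_j$ and of the functions
\[
g_{a,n}(x)=\sqrt{(x-a)^2+n^{-2}},\qquad h_n(x)=\frac{x^4}{n^2+x^2},
\]
where $n\ge1$ is an integer and $a$ is a discontinuity of $\phi$. Proposition~\ref{prop:approx} applies to all of them.

\begin{proposition}\label{prop:limit}
Fix an outcome and a sequence of dimensions along which
\begin{equation}\label{eq:good}
\mu_0^p\to\mu_0,\quad|\vx_0|\to1,\quad|\vxi|\to1,\quad\delta_p\to0,\quad\cE_p(f)\to0\ \text{ for all }f\in\mathcal F.
\end{equation}
Along a subsequence, $\mu^p_t$ converges uniformly on $[0,T]$ to a weakly continuous solution of \eqref{eq:pde}.
\end{proposition}

\begin{IEEEproof}
Since $\delta_p\to0$, it suffices to prove this for $\nu^p_t$. For the same reason $\nu^p_0\to\mu_0$, and $\ip{x^2,\nu^p_t}\to1$ uniformly in $t$. Hence $\ip{w^2,\nu^p_t}\le C$, and the coefficients of $\cL_{\nu^p_t}$ satisfy $|\Gamma|\le Cw$ and $\tau^2\le\sigma^2\le C$.

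\emph{Step 1: A limit exists.} Each function $t\mapsto\ip{f_j,\nu^p_t}$ lies within $\cE_p(f_j)$ of a $C_j$-Lipschitz function. By the Arzel\`a--Ascoli theorem and a diagonal argument, all these functions converge uniformly along a subsequence. The set $\{\nu:\ip{w^2,\nu}\le C\}$ is weakly compact. So $\nu^p_t$ converges uniformly to a continuous path $\mu_t$ in this set.

\emph{Step 2: No mass sits on a jump.} The function $g=g_{a,n}$ satisfies $0\le g\le|x-a|+1$ and $|g'|\le1$. Its second derivative is nonnegative, bounded and continuous, with $g''(a)=n$. By the definition of $\cE_p$,
\[
\frac{\tau^2}2\int_0^T\ip{g'',\nu^p_s}\,ds\le\ip{g,\nu^p_T}+\int_0^T\ip{|\Gamma|,\nu_s^p}\,ds+\cE_p(g)\le C_a+\cE_p(g).
\]
Letting $p\to\infty$ gives $\int_0^T\mu_s\{x=a\}\,ds\le2C_a/(\tau^2n)$ for every $n$. Thus, for almost every $s$, the function $\phi$ is continuous $\mu_s$-almost everywhere.

\emph{Step 3: $x\phi(x)$ is uniformly integrable under the $\nu^p_t$.} If $\phi(x)=o(|x|)$, this follows from the bound on second moments. Otherwise $\ip{x^2,\mu_0}=1$ by (A3), and we show that $x^2$ is uniformly integrable. Direct differentiation gives $0\le h_n''\le12x^2/n^2$ and $|h_n'(x)|\le4h_n(x)/|x|$. The last bound increases with $|x|$, so $|y\,h_n'(x)|\le4h_n(x)+4h_n(y)$ for every real $y$. Taking $y=1,x,\xi$, we get
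\[
\ip{\cL_{\nu^p_t}h_n,\nu^p_t}\le CH(t),\qquad\text{where }H(t)=\ip{h_n(x)+h_n(\xi),\nu^p_t}+n^{-2},
\]
with $C$ independent of $n$. The $\xi$-marginal does not change with time, so Gronwall's lemma gives $H(t)\le e^{CT}(H(0)+\cE_p(h_n))$. The function $h_n(x)-x^2$ is bounded and continuous, and the second moments of both marginals of $\nu_0^p$ converge to those of $\mu_0$. Hence
\[
\limsup_p\,\sup_{t\le T}\,\ip{h_n(x),\nu^p_t}\le e^{CT}\big(\ip{h_n(x)+h_n(\xi),\mu_0}+n^{-2}\big).
\]
The right side tends to zero as $n\to\infty$, by dominated convergence. Since $x^2\le2h_n(x)$ for $|x|\ge n$, the claim follows.

\emph{Step 4: The equation.} Recall that if $\nu^p\to\nu$ weakly, then $\ip{G,\nu^p}\to\ip{G,\nu}$ for every $G$ that is $\nu$-a.e.\ continuous and uniformly integrable under the $\nu^p$ \cite[Sections~2 and~3]{Bill}. Here $\xi^2$ is uniformly integrable because $|\vxi|^2\to\ip{\xi^2,\mu_0}$, and then so is $x\xi$, by the Cauchy--Schwarz inequality. With Steps 2 and 3, this shows that $Q(\nu^p_s)$, $R(\nu^p_s)$ and $\ip{\cL_{\nu^p_s}f_j,\nu^p_s}$ converge to the corresponding quantities for $\mu_s$, for almost every $s$. Bounded convergence in $s$ gives \eqref{eq:pde} for each $f_j$, and density gives it for all $f\in C^\infty_c$.
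\end{IEEEproof}

\subsection{Uniqueness}

\begin{lemma}\label{lem:mom}
Every solution has $\sup_{t\le T}\ip{w^2,\mu_t}<\infty$ and satisfies \eqref{eq:pde} for all $C^2$ functions in the class \eqref{eq:growth}.
\end{lemma}

\begin{IEEEproof}
Choose a smooth concave $\chi$ with $\chi(r)=r$ on $[0,1]$ that is constant on $[2,\infty)$. The function $f=n\chi(w^2/n)$ is constant outside a ball, so \eqref{eq:pde} applies to it. Since $r\chi'(r)\le\chi(r)$, it satisfies $w|f'|\le2f$, and also $f''\le2\le2f$. Thus $\cL_{\mu_t}f\le C(1+Q_t^2+|R_t|)f$. Gronwall's lemma and $n\to\infty$ give the moment bound, and so $Q_t$ and $R_t$ are bounded.

By mollification, \eqref{eq:pde} holds on $C^2_c$. For $f$ as in \eqref{eq:growth}, apply it to $\zeta_nf$, where $\zeta_n=\chi'(w^2/n)$. As $w|\zeta_n'|+w^2|\zeta_n''|\le C$, all integrands are bounded by a multiple of $w^2$, and we can let $n\to\infty$.
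\end{IEEEproof}

\begin{proposition}\label{prop:unique}
Equation \eqref{eq:pde} has at most one solution on $[0,T]$.
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: A change of clock.} Given a solution, the map $\theta(t)=\int_0^t\sigma^2(Q_s)\,ds$ is increasing and bi-Lipschitz. The path defined by $m_{\theta(t)}=\mu_t$ satisfies
\begin{equation}\label{eq:clock}
\ip{f,m_t}=\ip{f,\mu_0}+\int_0^t\ip{b_sf'+\tfrac12f'',m_s}\,ds,\qquad b_s=\frac{\Gamma(x,\xi,Q(m_s),R(m_s))}{\sigma^2(Q(m_s))}.
\end{equation}
It determines the clock, since $\theta^{-1}(t)=\int_0^t\sigma^{-2}(Q(m_s))\,ds$. So it suffices to show that two such paths $m$ and $\bar m$, with drifts $b$ and $\bar b$, agree on their common interval of definition. Set
\[
\Delta(t)=\ip{w,|m_t-\bar m_t|}+|Q(m_t)-Q(\bar m_t)|+|R(m_t)-R(\bar m_t)|,
\]
where $|m_t-\bar m_t|$ is the total variation measure. By Lemma~\ref{lem:mom}, $\Delta$ is bounded and $|b_s-\bar b_s|\le Cw\,\Delta(s)$.

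Let $\phi_0$ be the convolution of $\phi$ with a smooth, compactly supported probability density. By (A1), $\phi-\phi_0$ is bounded, and so is each derivative of $\phi_0$ of positive order. Consequently
\begin{equation}\label{eq:dual}
\Delta(t)\le C\sup_f|\ip{f,m_t-\bar m_t}|,
\end{equation}
where $f$ ranges over $x\xi$, $x\phi_0(x)$, and the functions in $C_c^\infty$ with $|f|\le w$. With a single constant $C$, all of these satisfy
\begin{equation}\label{eq:osc}
|f(x+z,\xi)-f(x,\xi)|\le C\,w(x,\xi)(1+z^2).
\end{equation}

\emph{Step 2: The test function.} Fix such an $f$ and a time $t$. Constants $C$ below depend on neither. Let $F_r(x,\xi)=\EE f(x+\sqrt r Z,\xi)$ with $Z\sim\mathcal N(0,1)$, so that $\partial_rF_r=\frac12F_r''$. With $D=f(x+\sqrt rZ,\xi)-f(x,\xi)$, Gaussian integration by parts and \eqref{eq:osc} give
\begin{equation}\label{eq:heat}
|F_r'|=\frac{|\EE\,ZD|}{\sqrt r}\le\frac{Cw}{\sqrt r},\qquad
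|F_r''|=\frac{|\EE\,(Z^2-1)D|}r\le\frac{Cw}r,\qquad 0<r\le t.
\end{equation}

Let $\ell_s$ be $b_s$ with the term $\phi(x)$ replaced by $\phi_0(x)$ (and $Q,R$ unchanged). Then $b_s-\ell_s$, $\ell_s'$ and $\ell_s''$ are bounded, and $|\ell_s|\le Cw$. Let $\Psi_s(x,\xi)$ be the value at time $t$ of the solution of the ordinary differential equation $\dot X_r=\ell_r(X_r,\xi)$ with $X_s=x$. This flow is smooth in $(x,\xi)$ and Lipschitz in $s$, with $\partial_s\Psi_s=-\ell_s\Psi_s'$ for almost every $s$ and $\Psi_s'=\exp\int_s^t\ell_r'(X_r,\xi)\,dr$. Hence
\begin{equation}\label{eq:flow}
|\Psi_s|\le Cw,\qquad|\Psi'_s-1|+|\Psi_s''|\le C(t-s).
\end{equation}

Our test function is
\[
u_s(x,\xi)=F_{t-s}(\Psi_s(x,\xi),\xi),\qquad0\le s\le t,
\]
for which $u_t=f$. By the chain rule,
\[
G_s:=\partial_su_s+b_su_s'+\tfrac12u_s''
=\tfrac12\big((\Psi_s')^2-1\big)F''_{t-s}+\big[\tfrac12\Psi_s''+(b_s-\ell_s)\Psi_s'\big]F'_{t-s},
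\]
with the derivatives of $F$ evaluated at $(\Psi_s,\xi)$. By \eqref{eq:flow}, the factor $(\Psi_s')^2-1$ cancels the singularity of $F''$ in \eqref{eq:heat}. Therefore
\begin{equation}\label{eq:key}
|G_s|+|u_s'|\le\frac{Cw}{\sqrt{t-s}} .
\end{equation}

\emph{Step 3: Gronwall.} Equation \eqref{eq:clock} holds for the time-dependent function $u_s$, with $\partial_su_s$ added to the integrand. For $\zeta_nu_s$, this follows by applying \eqref{eq:clock} to $\zeta_nu_0$ and to each $\zeta_n\partial_su_s$ and using Fubini's theorem. The cutoff is removed as in Lemma~\ref{lem:mom}, because $|f'|+|f''|\le C_fw$ implies $|u_s|+w|u_s'|+|u_s''|+|\partial_su_s|\le C_fw^2$. Subtracting the resulting identities for $m$ and $\bar m$, we obtain
\[
\ip{f,m_t-\bar m_t}=\int_0^t\Big[\ip{G_s,m_s-\bar m_s}+\ip{(b_s-\bar b_s)u_s',\bar m_s}\Big]ds .
\]
Now \eqref{eq:dual}, \eqref{eq:key} and the bound on $\ip{w^2,\bar m_s}$ yield
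\[
\Delta(t)\le C\int_0^t\frac{\Delta(s)}{\sqrt{t-s}}\,ds .
\]
The finite number $M=\sup_te^{-\lambda t}\Delta(t)$ thus satisfies $M\le C\sqrt{\pi/\lambda}\,M$. For large $\lambda$ this forces $M=0$.
\end{IEEEproof}

\subsection{Proof of the Theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Place all dimensions on one probability space. By the assumptions and Proposition~\ref{prop:approx}, the countably many limits in \eqref{eq:good} hold in probability. So every sequence of dimensions has a subsequence along which they all hold almost surely. Proposition~\ref{prop:limit} then provides a continuous solution $\mu_t$. By Proposition~\ref{prop:unique} it is the only solution, and in particular it depends on neither the outcome nor the subsequence. Lemma~\ref{lem:mom} gives the class \eqref{eq:growth}.

Proposition~\ref{prop:limit} applies equally to every further subsequence, always with the same limit. Hence $\sup_{t\le T}\dist(\mu^p_t,\mu_t)\to0$ almost surely along the chosen subsequence. As the original sequence was arbitrary, the convergence holds in probability. Finally, the solutions for different $T$ are consistent by uniqueness, and locally uniform convergence implies Skorokhod convergence.
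\end{IEEEproof}

\section{The Role of the Assumptions}\label{sec:ex}

Read with no condition on growth or normalization, the statement in \cite{WL} is false. In each example below, $\phi$ is smooth, $\mu_0^p\to\mu_0$, $Q_0\ne0$, and exactly one of (A1)--(A3) fails.

\begin{example}[Superlinear growth]
Let $\phi(x)=-x(1+x^2)^{\gamma/2}$ with any $0<\gamma\le2$. As in the experiments of \cite{WL}, take a bounded prior with nonzero mean and an independent $\vx_0$ with i.i.d.\ $\mathcal N(1/\sqrt2,1/2)$ entries. Then \eqref{eq:pde} has no solution for any $T>0$.

Suppose that it had one. Its $\xi$-marginal is constant in time, so $\xi$ stays bounded. For $V=(1+x^2)^{-\gamma/2}$ we have $-\phi V'\le-\gamma+\gamma V$ and $(1+|x|)|V'|+|V''|\le CV$. Thus $\cL_{\mu_t}V\le-\gamma+K_tV$, where $K_t=C(1+Q_t^2+|R_t|)$. Put
\[
\kappa_t=e^{-\int_0^tK_s\,ds},\qquad U_t=\kappa_tV+\gamma\int_0^t\kappa_s\,ds .
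\]
Then $(\partial_t+\cL_{\mu_t})U_t\le0$, and so $(\partial_t+\cL_{\mu_t})e^{-\lambda U_t}\ge0$ for $\lambda>0$. The cutoff argument applies to this test function: its $x$-derivatives are bounded, and $\Gamma$ is integrable for $\mu_t\,dt$ because $\ip{|x\phi|,\mu_t}=|R_t|$. We get $\ip{e^{-\lambda V},\mu_0}\le e^{-\lambda c}$ with $c=\gamma\int_0^T\kappa_s\,ds>0$. Letting $\lambda\to\infty$ shows that $V\ge c$ almost everywhere for $\mu_0$, which is false for a Gaussian marginal.
\end{example}

\begin{example}[A convex penalty that grows too fast]
Let $\phi(x)=x^5$, let the prior be bounded, and let $\vx_0$ be $\vxi$ with its first entry replaced by $p^{2/5}$. By \eqref{eq:size} and a union bound, with probability tending to one all the increments $v^i$ in the first $pT$ steps have modulus at most one. The first entry of $\eta(\widetilde\vx_1)$ then has modulus at least $p/2$, while the others are bounded. After normalization, the first has modulus at least $\sqrt p/2$ and the others at most $Cp^{-1/2}$. This repeats at every step. So the $x$-marginal of $\mu_t^p$ tends to $\delta_0$ for each $t>0$, whereas a solution of \eqref{eq:pde} is continuous at $t=0$.
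\end{example}

\begin{example}[Failure of (A2)]
Let $\phi=0$ and $\vx_0=2\vxi$. Then $|\vx_1-\vxi|\to0$. Theorem~\ref{thm:main}, applied from the first iterate on, shows that for $t>0$ the limit is the solution started from the law of $(\xi,\xi)$. It does not approach $\mu_0$, the law of $(2\xi,\xi)$, as $t\to0$.
\end{example}

\begin{example}[Failure of (A3)]
Let $\phi(x)=x$, and let $\vx_0$ be $\vxi/2$ with its first entry replaced by $\sqrt{3p}/2$. Since $\eta$ is a positive multiple of the identity, the iterates are those for $\phi=0$. They therefore converge to the solution $\mu_t$ for $\phi=0$. The drifts for the two choices of $\phi$ differ by $(S_t-1)x$, where $S_t=\ip{x^2,\mu_t}$. If $\mu_t$ solved both equations, the test function $x^2$ would give $\int_0^t(S_s-1)S_s\,ds=0$ for all $t$. This is impossible, because $S_t$ is continuous and $S_0=1/4$.
\end{example}

\section{Conclusion}

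We proved the scaling limit of online sparse PCA by a Taylor expansion, a compactness argument along one sample path, and a uniqueness estimate based on an explicit test function. The jumps of the nonlinearity are handled by the diffusion itself, which keeps mass off the discontinuities and supplies the integrable bound \eqref{eq:key}. The result covers every nonlinearity mentioned in \cite{WL}, including soft thresholding. The examples show that the linear growth allowed by (A1) cannot be raised to any higher power, although we do not claim that (A1) is the weakest possible condition on an individual $\phi$.

\end{document}
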